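# A SHORT CONVERGENCE PROOF FOR THE THUY–MUU HYBRID METHOD WITH A WEAKLY CONTINUOUS BIFUNCTION AND BOUNDED SUBGRADIENTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the strong convergence theorem of Thuy and Muu for a system formed by a pseudomonotone equilibrium problem, a monotone Lipschitz variational inequality and a nonexpansive semigroup with a common solution. Two conditions on which the original proof relies are made explicit: the bifunction is weakly continuous, and the subgradients chosen along a bounded sequence are bounded. Counterexamples show that the theorem is false if either condition is omitted.

*2010 Mathematics Subject Classification:* 65K15, 47H20, 90C33.

*Key words and phrases:* hybrid method, Armijo linesearch, equilibrium problem, variational inequality, nonexpansive semigroup.

## 1. Introduction

Let $C$ be a nonempty closed convex set in a real Hilbert space $\mathcal H$. Given a bifunction $f:C\times C\to\mathbb R$, an operator $A:C\to\mathcal H$ and a nonexpansive semigroup $\{T(s):s\ge0\}$ on $C$, we look for a point $x^*\in C$ such that

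$$f(x^*,y)\ge0\quad\forall y\in C,\tag{1}$$

$$\langle Ax^*,y-x^*\rangle\ge0\quad\forall y\in C,\tag{2}$$

$$T(h)x^*=x^*\quad\forall h>0.\tag{3}$$

The set of these points is denoted by $\Omega$.

Hybrid methods go back to Haugazeau [8] (see also [2], [5]). They were applied to (3) in [13], and to (2) together with a fixed point problem in [4], [12]. Armijo linesearches for (1) were studied in [17], [18]. Thuy and Muu [16, Theorem 3.1] combined these devices and stated that the resulting iterates converge strongly to the point of $\Omega$ nearest to the starting point.

The main work is to show that weak cluster points lie in $\Omega$. For this, [16] uses subdifferential optimality conditions, the maximal monotonicity of $A+N_C$, a lemma of Shimizu and Takahashi [15] and the demiclosedness principle. Its argument for (1) also needs the search directions to tend to zero, although it only shows that they are bounded. The closest analyses known to us that address this point, [6, Theorem 1] and [7, Theorem 2], concern related algorithms. They distinguish two cases, according to whether the Armijo step sizes tend to zero.

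The proof below uses none of these tools. It needs no such case distinction and no convergence of the search directions. Its main observation is that the trial point preceding the accepted one satisfies the reversed Armijo inequality at *every* iteration, even when the first trial succeeds. This eliminates the length of the search direction and leaves a single inequality, (12) below, from which (1) follows in the limit. Problems (2) and (3) are likewise settled by one inequality each. We take for granted only basic Hilbert space facts on projections, strongly convex minimization and weak compactness.

The other ingredients are classical, and we prove them in the form needed. Lemma 2.1 is Korpelevich's estimate [9] with an arbitrary test point, as in [14]. Lemma 2.2 is the averaging argument of nonlinear ergodic theory [1], [3]. The estimates for the hybrid step follow [2], [13], and the estimate of the accepted linesearch step is as in [6]. The two limits $\theta\downarrow0$ in Step 3 are the arguments behind the auxiliary problem principle [10] and Minty's lemma [11].

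The hypotheses require a comment. In [16], $f$ is called continuous, with no topology named, and the subgradients are unrestricted. However, Step 7 of the proof there passes to the limit in $f$ along weakly convergent sequences, and Step 6 quotes from [18] the boundedness of subgradients along bounded sequences. We state both properties as assumptions. This cannot be avoided: with norm continuity only, or with arbitrary subgradients relative to $C$, the statement is false.

Section 2 contains the assumptions, two lemmas and the algorithm. The theorem is proved in Section 3. Special cases and the counterexamples, which play no part in the proof, are given in Section 4.

## 2. Preliminaries

Weak convergence is written $\rightharpoonup$. The projection onto a nonempty closed convex set $K$ satisfies $\langle x-P_Kx,y-P_Kx\rangle\le0$ for $y\in K$, or equivalently

$$\|P_Kx-y\|^2\le\|x-y\|^2-\|x-P_Kx\|^2.\tag{4}$$

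A *nonexpansive semigroup* consists of 1-Lipschitz maps $T(s):C\to C$ such that $T(0)=I$, $T(s+h)=T(h)T(s)$, and $s\mapsto T(s)x$ is continuous for each $x\in C$. We fix positive numbers $s_n\to\infty$ and put

$$T_nx=\frac1{s_n}\int_0^{s_n}T(s)x\,ds.$$

Our assumptions on $A$ and $f$ are the following.

- $(A_0)$ $A$ is $L$-Lipschitz and monotone: $\langle Ax-Ay,x-y\rangle\ge0$ for $x,y\in C$.
- $(A_1)$ $f$ vanishes on the diagonal of $C\times C$.
- $(A_2)$ $f$ is pseudomonotone: $f(x,y)\ge0$ implies $f(y,x)\le0$.
- $(A_3)$ $f$ is weakly continuous: $f(x^n,y^n)\to f(x,y)$ whenever $x^n\rightharpoonup x$ and $y^n\rightharpoonup y$ in $C$.
- $(A_4)$ Each function $f(x,\cdot)$ is convex and has a subgradient at every point of $C$.

In particular, for $z\in C$ the set

$$\partial_2f(z,z)=\{w\in\mathcal H:\ \langle w,y-z\rangle\le f(z,y)\ \ \forall y\in C\}$$

is nonempty. By $(A_3)$ and weak sequential compactness, $f$ is bounded on bounded sets.

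**Lemma 2.1.** *Assume $(A_0)$. Let $u\in C$, $\lambda>0$, $v=P_C(u-\lambda Au)$ and $t=P_C(u-\lambda Av)$. Then for every $y\in C$,*

$$\|t-y\|^2\le\|u-y\|^2-(1-\lambda L)\big(\|u-v\|^2+\|v-t\|^2\big)+2\lambda\langle Ay,y-v\rangle.$$

*Proof.* Expanding (4) for the two projections gives

$$\begin{aligned}
\|t-y\|^2&\le\|u-y\|^2-\|u-t\|^2+2\lambda\langle Av,y-t\rangle,\\
\|v-t\|^2&\le\|u-t\|^2-\|u-v\|^2+2\lambda\langle Au,t-v\rangle.
\end{aligned}$$

Add these inequalities. By $(A_0)$, the two inner products sum to

$$\langle Av,y-v\rangle+\langle Au-Av,t-v\rangle\le\langle Ay,y-v\rangle+\tfrac L2\big(\|u-v\|^2+\|v-t\|^2\big).\qquad\square$$

**Lemma 2.2.** *Let $x,q\in C$, $h>0$ and $q'=T(h)q$. Then*

$$\|q-q'\|^2+2\langle T_nx-q,q-q'\rangle\le\frac1{s_n}\int_0^h\|T(s)x-q'\|^2ds.$$

*Proof.* Put $g(s)=\|T(s)x-q'\|^2$. Since $T(h)$ is nonexpansive,

$$\|q-q'\|^2+2\langle T(s)x-q,q-q'\rangle=g(s)-\|T(s)x-q\|^2\le g(s)-g(s+h).$$

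Average over $[0,s_n]$. The integral of the right side is $\int_0^hg-\int_{s_n}^{s_n+h}g\le\int_0^hg$. $\square$

**Algorithm 2.3** ([16, Algorithm 2.6])**.** Fix $x^0\in C$, $0<\sigma<\beta/2$ and $0<\gamma<1$. Let $\mu_n\in[a,1]$ and $\lambda_n\in[b,c]$, where $a>0$ and $0<b\le c<1/L$. Iteration $n\ge0$ has three steps.

**Step 1.** With $\bar x^n=P_Cx^n$, compute

$$y^n=\operatorname*{argmin}_{y\in C}\Big\{f(\bar x^n,y)+\frac\beta2\|y-\bar x^n\|^2\Big\},\qquad d^n=\bar x^n-y^n.$$

**Step 2.** Let $m_n$ be the least integer $m\ge1$ with

$$f(\bar x^n-\gamma^md^n,y^n)\le-\sigma\|d^n\|^2,\tag{5}$$

and put $\bar z^n=\bar x^n-\gamma^{m_n}d^n$. Choose $w^n\in\partial_2f(\bar z^n,\bar z^n)$ if $d^n\ne0$, and put $w^n=0$ otherwise. Set

$$V_n=\{x\in\mathcal H:\langle w^n,x-\bar z^n\rangle\le0\},\qquad u^n=P_{C\cap V_n}x^n.$$

**Step 3.** Set

$$\begin{aligned}
v^n&=P_C(u^n-\lambda_nAu^n),\qquad t^n=P_C(u^n-\lambda_nAv^n),\\
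z^n&=(1-\mu_n)\bar x^n+\mu_nT_nt^n,\\
H_n&=\{z\in\mathcal H:\|z^n-z\|\le\|x^n-z\|\},\\
W_n&=\{z\in\mathcal H:\langle x^n-z,x^0-x^n\rangle\ge0\},\\
x^{n+1}&=P_{H_n\cap W_n}x^0.
\end{aligned}$$

In [16], Steps 1 and 2 have $x^n$ in place of $\bar x^n$, which makes sense only if $x^n\in C$. Thus Algorithm 2.3 coincides with the original algorithm whenever the latter is defined. Our range $c<1/L$ contains the range $c<1/(\sqrt2L)$ used there.

The condition on the subgradients is:

- $(B)$ If $\{\bar z^n\}$ is bounded, then so is $\{w^n\}$.

## 3. Convergence Results

**Theorem 3.1.** *Let $\{T(s):s\ge0\}$ be a nonexpansive semigroup on $C$, let $(A_0)$–$(A_4)$ hold, and let $\Omega\ne\emptyset$. Then Algorithm 2.3 is well defined. If $(B)$ holds, then $\{x^n\}$, $\{u^n\}$, $\{v^n\}$ and $\{z^n\}$ converge strongly to $P_\Omega x^0$, the unique point of $\Omega$ nearest to $x^0$.*

*Proof.* **Step 1.** *The algorithm is well defined, and $\Omega\subset H_n\cap W_n$ for all $n$.*

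Suppose that $x^n$ is defined and $\Omega\subset W_n$. This is true for $n=0$, since $W_0=\mathcal H$. The strongly convex program has a unique solution $y^n$, and comparison with $y=\bar x^n$ gives

$$f(\bar x^n,y^n)\le-\frac\beta2\|d^n\|^2.\tag{6}$$

If $d^n\ne0$, then (5) holds for large $m$, by continuity and $\sigma<\beta/2$. If $d^n=0$, it holds for $m=1$.

Let $x^*\in\Omega$. Either $w^n=0$, or $\langle w^n,x^*-\bar z^n\rangle\le f(\bar z^n,x^*)\le0$ by $(A_2)$. Hence $x^*\in C\cap V_n$, and $u^n$ is defined. Now (4) and Lemma 2.1 with $y=x^*$ give $\|t^n-x^*\|^2\le\|x^n-x^*\|^2-r_n$, where

$$r_n=\|x^n-u^n\|^2+(1-cL)\big(\|u^n-v^n\|^2+\|v^n-t^n\|^2\big).$$

Both $P_C$ and $T_n$ are nonexpansive and fix $x^*$, so convexity of $\|\cdot\|^2$ yields

$$\|z^n-x^*\|^2\le\|x^n-x^*\|^2-a\,r_n.\tag{7}$$

Thus the closed convex set $H_n\cap W_n$ contains $\Omega$, and $x^{n+1}$ is defined. The projection property gives $H_n\cap W_n\subset W_{n+1}$, which completes the induction.

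**Step 2.** *The sequences $\{x^n\}$ and $\{y^n\}$ are bounded, and the distance from $x^n$ to each of $z^n,u^n,v^n,t^n,\bar x^n,T_nt^n,\bar z^n$ tends to zero.*

The definition of $W_n$ can be rewritten as

$$\|x^n-x^0\|^2+\|z-x^n\|^2\le\|z-x^0\|^2\qquad(z\in W_n).\tag{8}$$

Taking $z=x^*$ shows that $\{x^n\}$ is bounded. Taking $z=x^{n+1}$ and summing gives $\sum\|x^{n+1}-x^n\|^2<\infty$. Since $x^{n+1}\in H_n$, we get $\|z^n-x^n\|\le2\|x^{n+1}-x^n\|\to0$. Then $r_n\to0$ by (7), which settles $u^n$, $v^n$ and $t^n$. Moreover,

$$\|\bar x^n-x^n\|\le\|u^n-x^n\|\to0,\qquad a\|T_nt^n-\bar x^n\|\le\|z^n-\bar x^n\|\to0.$$

Whenever $\|d^n\|\ge1$, convexity and (6) give

$$f\big(\bar x^n,\bar x^n-d^n/\|d^n\|\big)\le f(\bar x^n,y^n)/\|d^n\|\le-\tfrac\beta2\|d^n\|.$$

As $f$ is bounded on bounded sets, $\{d^n\}$ is bounded. Hence so are $\{y^n\}$, $\{\bar z^n\}$ and, by $(B)$, $\{w^n\}$.

For $d^n\ne0$, the linesearch gives

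$$\sigma\|d^n\|^2\le-f(\bar z^n,y^n)\le\langle w^n,\bar z^n-y^n\rangle=(1-\gamma^{m_n})\langle w^n,d^n\rangle.$$

So $\sigma\|d^n\|^2\le\langle w^n,d^n\rangle$ for all $n$. Multiplying by $\gamma^{m_n}\le1$ and using $u^n\in V_n$, we obtain

$$\sigma\|\bar x^n-\bar z^n\|^2\le\langle w^n,\bar x^n-\bar z^n\rangle\le\langle w^n,\bar x^n-u^n\rangle\to0.\tag{9}$$

**Step 3.** *Every weak cluster point $q$ of $\{x^n\}$ lies in $\Omega$.*

We take limits along a subsequence on which $x^n\rightharpoonup q$ and $y^n\rightharpoonup\bar y\in C$. The seven sequences listed in Step 2 then converge weakly to $q$. In particular, $q\in C$.

*Proof of (1).* Consider the point

$$\hat z^n=\bar x^n-\gamma^{m_n-1}d^n=\bar x^n+\gamma^{-1}(\bar z^n-\bar x^n)\in C.\tag{10}$$

By (9), $\hat z^n\rightharpoonup q$. For every $n$ we have

$$f(\hat z^n,y^n)\ge-\sigma\|d^n\|^2\ge-\frac\beta2\|d^n\|^2,\tag{11}$$

because $\hat z^n$ either was rejected by the linesearch or equals $y^n$.

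Let $y\in C$ and $0<\theta\le1$. Compare the minimizer $y^n$ with $\bar x^n+\theta(y-\bar x^n)$, and use convexity and (11):

$$\begin{aligned}
\theta f(\bar x^n,y)+\frac\beta2\theta^2\|y-\bar x^n\|^2
&\ge f(\bar x^n,y^n)+\frac\beta2\|d^n\|^2\\
&\ge f(\bar x^n,y^n)-f(\hat z^n,y^n).
\end{aligned}\tag{12}$$

By $(A_3)$, the last expression tends to $f(q,\bar y)-f(q,\bar y)=0$. Hence $f(q,y)\ge-\frac\beta2\theta\sup_n\|y-\bar x^n\|^2$. Letting $\theta\downarrow0$ gives $f(q,y)\ge0$.

*Proof of (2).* For $y\in C$, Lemma 2.1 and Step 2 give

$$2\lambda_n\langle Ay,y-v^n\rangle\ge\|t^n-y\|^2-\|u^n-y\|^2\to0.$$

Since $\lambda_n\ge b$, it follows that $\langle Ay,y-q\rangle\ge0$. Replace $y$ by $q+\theta(y-q)$, divide by $\theta$ and let $\theta\downarrow0$. This gives $\langle Aq,y-q\rangle\ge0$.

*Proof of (3).* Apply Lemma 2.2 with $x=t^n$. The inner product tends to zero because $T_nt^n\rightharpoonup q$. The right side tends to zero because $s_n\to\infty$ and $\|T(s)t^n-x^*\|\le\|t^n-x^*\|$ is bounded uniformly in $s$ and $n$. Hence $T(h)q=q$.

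**Step 4.** *The convergence is strong.*

Every subsequence of $\{x^n\}$ has a further subsequence converging weakly to some $q$. By Steps 1 and 3, $q\in\Omega\subset W_n$ for all $n$. Along that further subsequence, the definition of $W_n$ therefore gives

$$\|x^n-q\|^2\le\langle x^n-q,x^0-q\rangle\to0.$$

Passing to the limit in (8), we get $\|q-x^0\|^2+\|z-q\|^2\le\|z-x^0\|^2$ for all $z\in\Omega$. So $q$ is the unique point of $\Omega$ nearest to $x^0$, and it does not depend on the subsequence. Consequently $x^n\to P_\Omega x^0$. By Step 2, the same holds for $u^n$, $v^n$ and $z^n$. $\square$

**Remark 3.2.** The proof applies unchanged to the variant $x^{n+1}=P_{C\cap H_n\cap W_n}x^0$, in which $\bar x^n=x^n$ for all $n$.

## 4. Special Cases and Two Counterexamples

The special cases considered in [16] are obtained by taking $A\equiv0$, $f\equiv0$, or both. When $f\equiv0$ we have $d^n=w^n=0$, so $(A_1)$–$(A_4)$ and $(B)$ hold trivially. Condition $(B)$ is also automatic in the following situation, which includes the case $C=\mathcal H$.

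**Corollary 4.1.** *Assume $(A_0)$–$(A_4)$ and $\Omega\ne\emptyset$. Suppose that $f$ extends to a weakly continuous function on $C\times\mathcal H$, convex in its second argument, and that the algorithm uses subgradients of this extension. Then $x^n,u^n,v^n,z^n\to P_\Omega x^0$.*

*Proof.* If $w^n\ne0$, then $\|w^n\|\le f(\bar z^n,\bar z^n+w^n/\|w^n\|)$. The extension is bounded on bounded sets, so $(B)$ holds. $\square$

In finite dimensions, $(A_3)$ is ordinary continuity. We now show that in infinite dimensions $(B)$ cannot be omitted and $(A_3)$ cannot be replaced by norm continuity. In both examples

$$x^0=0,\qquad \beta=\mu_n=1,\qquad\gamma=\lambda_n=\tfrac12,\qquad\sigma=\tfrac14,$$

and all iterates lie in $C$, so they are those of the algorithm as printed in [16]. We use the usual optimality conditions for the projection of $0$ onto $H_n\cap W_n$. The inward normals of these half-spaces are $z^n-x^n$ and $x^n$.

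**Example 4.2** (unbounded subgradients)**.** Let $\mathcal H=\ell^2$ with basis $e_0,e_1,\dots$, and let

$$C=\{x:\ x_0\le1,\ x_k\ge0\ \ \forall k\ge0\},\qquad f(x,y)=x_0-y_0,\qquad A=0,\qquad T(s)=I.$$

Then $(A_0)$–$(A_4)$ hold and $P_\Omega0=e_0$. Put $q=\sum_{k\ge1}2^{-k}e_k\in C$, so that $\|q\|=1/\sqrt3$.

Suppose inductively that $x^n\in C\cap\operatorname{span}(e_0,\dots,e_n)$ and $q\in W_n$. Then $\|x^n\|\le\|q\|$ by (8), so $\delta_n=1-x^n_0\in(0,1]$. We find

$$y^n=x^n+\delta_ne_0,\qquad m_n=1,\qquad\bar z^n=x^n+\tfrac12\delta_ne_0.$$

Choose $w^n=-e_0-2^{n+1}e_{n+1}$. This lies in $\partial_2f(\bar z^n,\bar z^n)$ because $\bar z^n_{n+1}=0$. Then $q\in C\cap V_n$, and

$$z^n=u^n=x^n-\frac{\delta_n}{2\|w^n\|^2}w^n.$$

By (4), $q\in H_n$, and hence $q\in W_{n+1}$ and $\|x^{n+1}\|\le\|q\|<1$. Being a nonnegative combination of $x^n$ and $-w^n$, the point $x^{n+1}$ lies in $C\cap\operatorname{span}(e_0,\dots,e_{n+1})$. This completes the induction. Thus $\|x^n\|\le1/\sqrt3$ for all $n$, and $x^n\not\to e_0$.

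**Example 4.3** (norm continuity)**.** Let $C=\mathcal H=\mathbb R^3\oplus E$, where $E=L^2([0,1];\mathbb C)$ is regarded as a real Hilbert space. Let $e_1,e_2,e_3$ be the standard basis of $\mathbb R^3$, let $\xi\in E$ be the constant function $1$, and put $K=\mathbb Re_1\oplus E$.

Define skew-adjoint operators $R$ and $S$ of norm one as follows. On $E$, both multiply a function of $\omega\in[0,1]$ by $i\omega$. On $\mathbb R^3$, put $R=0$, $Se_1=e_2$, $Se_2=-e_1$ and $Se_3=0$.

Let $T(s)$ fix $K$ pointwise and rotate the $(e_2,e_3)$-plane through the angle $s$. With $s_n=2\pi(n+1)$ we have $T_n=P_K$. Put $\nu=e_2+\xi/10$ and

$$Ax=\max\{\langle x,\nu\rangle-\tfrac14,0\}\,\nu,\qquad f(x,y)=2\phi(x)\langle S(x-e_1),y-x\rangle,$$

where the norm continuous function $\phi:\mathcal H\to(0,1]$ will be chosen last.

For any such $\phi$, the bifunction $f$ is norm continuous, and $(A_0)$ holds with $L=1.01$. Conditions $(A_1)$, $(A_2)$ and $(A_4)$ hold, the second because $S$ is skew-adjoint. The subgradients are unique and satisfy $(B)$, and $\Omega=\{e_1\}$. We shall choose $\phi$ so that $\{x^n\}$ has no strongly convergent subsequence.

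Write $G_n=S(x^n-e_1)$. If $G_n\neq0$ and $\phi$ takes the value $\varepsilon_n$ at both $x^n$ and $x^n-\varepsilon_nG_n$, then $d^n=2\varepsilon_nG_n$, $m_n=1$, and

$$\bar z^n=x^n-\varepsilon_nG_n,\qquad
u^n=x^n-\frac{\varepsilon_n\|G_n\|^2}{\|G_n\|^2+\varepsilon_n^2\|SG_n\|^2}(G_n-\varepsilon_nSG_n).\tag{13}$$

We first generate a sequence by (13) and Step 3 of the algorithm, with $\varepsilon_0=1$ and $\varepsilon_n\in[\delta/(2n),\delta/n]$ for $n\ge1$. Here $\delta\in(0,1)$ is small.

The first iteration gives $u^0=(e_1+e_2)/2$ and $t^0=u^0-\rho\nu$ with $\rho=99/1600$. Hence $x^1=e_1/4-\rho\xi/20\in K$. Put $\eta=\|Rx^1\|/2>0$, and note that $\|x^1\|+\eta<1$.

Suppose that $n\ge1$ and

$$x^n\in K,\qquad\|x^n\|<1,\qquad\|Rx^n\|\ge\eta.\tag{14}$$

The implied constants below, and the required smallness of $\delta$, depend only on $\eta$. We have $P_KG_n=Rx^n\ne0$ and $u^n=x^n-\varepsilon_nG_n+O(\varepsilon_n^2)$. Thus $\langle u^n,\nu\rangle\le\frac1{10}+O(\varepsilon_n)<\frac14$, so $t^n=u^n$ and

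$$g:=z^n-x^n=-\varepsilon_nRx^n+O(\varepsilon_n^2).$$

Let $g'$ be the component of $g$ orthogonal to $x^n$. Since $Rx^n\perp x^n$, we have $g-g'=O(\varepsilon_n^2)$ and $\|g'\|\ge\eta\varepsilon_n/2$. The point

$$x^n+\frac{\|g\|^2}{2\|g'\|^2}\,g'$$

lies on the boundaries of both $H_n$ and $W_n$ and is a positive combination of $x^n$ and $g$. It is therefore $x^{n+1}$. Consequently $x^{n+1}\in K$, $\|x^{n+1}\|>\|x^n\|$, and

$$x^{n+1}=x^n-\tfrac12\varepsilon_nRx^n+O(\varepsilon_n^2)=e^{-\varepsilon_nR/2}x^n+O(\varepsilon_n^2).$$

Put $\theta_n=\frac12\sum_{1\le k<n}\varepsilon_k$ and $\tilde x^n=e^{\theta_nR}x^n$. The operators $e^{\theta R}$ are isometries commuting with $R$, so $\|\tilde x^{n+1}-\tilde x^n\|=O(\delta^2/n^2)$. For small $\delta$, induction now gives $\|\tilde x^n-x^1\|\le\eta$, and with it (14), for all $n\ge1$.

The sequence $\{\tilde x^n\}$ converges strongly, and $\theta_n\to\infty$. By the Riemann–Lebesgue lemma,

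$$Rx^n=e^{-\theta_nR}R\tilde x^n\rightharpoonup0.$$

Since $\|Rx^n\|\ge\eta$, the sequence $\{x^n\}$ has no strongly convergent subsequence. Neither does $\{\bar z^n\}$, because $\bar z^n-x^n\to0$.

It remains to choose $\phi$. The points $x^n\in K$ are distinct, as their norms increase strictly. The points $\bar z^n$ lie outside $K$, because $\langle\bar z^n,e_2\rangle=\varepsilon_n(1-\langle x^n,e_1\rangle)>0$. They too are distinct if we avoid finitely many values when choosing each $\varepsilon_n$. All these points together form a closed discrete set. By Tietze's theorem there is a continuous $\psi:\mathcal H\to\mathbb R$ with $\psi(x^n)=\psi(\bar z^n)=\log\varepsilon_n$. For $\phi=\exp(\min\{\psi,0\})$, the algorithm generates exactly the sequence constructed above, which does not converge strongly.

**Conclusion.** For a weakly continuous bifunction and bounded subgradients, the convergence theorem of Thuy and Muu follows from the basic hybrid estimates and one elementary inequality for each of the three problems. Examples 4.2 and 4.3 show that neither condition can be omitted from its statement.

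## References

[1] J.-B. Baillon, *Un théorème de type ergodique pour les contractions non linéaires dans un espace de Hilbert*, C. R. Acad. Sci. Paris Sér. A-B **280** (1975), A1511–A1514.

[2] H. H. Bauschke and P. L. Combettes, *A weak-to-strong convergence principle for Fejér-monotone methods in Hilbert spaces*, Math. Oper. Res. **26** (2001), 248–264.

[3] H. Brézis and F. E. Browder, *Nonlinear ergodic theorems*, Bull. Amer. Math. Soc. **82** (1976), 959–961.

[4] N. Buong, *Strong convergence of a method for variational inequality problems and fixed point problems of a nonexpansive semigroup in Hilbert spaces*, J. Appl. Math. Inform. (2011), 61–74.

[5] J.-P. Chancelier, *A note on strong convergence to common fixed points of nonexpansive mappings in Hilbert spaces*, arXiv:0909.3393.

[6] L. Deng, R. Hu and Y. Fang, *A linesearch projection algorithm for solving equilibrium problems without monotonicity in Hilbert spaces*, arXiv:2006.04022.

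[7] B. V. Dinh and D. S. Kim, *Extragradient algorithms for equilibrium problems and symmetric generalized hybrid mappings*, arXiv:1508.03907.

[8] Y. Haugazeau, *Sur les inéquations variationnelles et la minimisation de fonctionnelles convexes*, Thèse, Université de Paris, 1968.

[9] G. M. Korpelevich, *The extragradient method for finding saddle points and other problems*, Ekonom. i Mat. Metody **12** (1976), 747–756.

[10] G. Mastroeni, *On auxiliary principle for equilibrium problems*, in: Equilibrium Problems and Variational Models, Kluwer, 2003, 289–298.

[11] G. J. Minty, *Monotone (nonlinear) operators in Hilbert space*, Duke Math. J. **29** (1962), 341–346.

[12] N. Nadezhkina and W. Takahashi, *Strong convergence theorem by a hybrid method for nonexpansive mappings and Lipschitz-continuous monotone mappings*, SIAM J. Optim. **16** (2006), 1230–1241.

[13] K. Nakajo and W. Takahashi, *Strong convergence theorems for nonexpansive mappings and nonexpansive semigroups*, J. Math. Anal. Appl. **279** (2003), 372–379.

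[14] A. Nemirovski, *Prox-method with rate of convergence $O(1/t)$ for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems*, SIAM J. Optim. **15** (2004), 229–251.

[15] T. Shimizu and W. Takahashi, *Strong convergence to common fixed points of families of nonexpansive mappings*, J. Math. Anal. Appl. **211** (1997), 71–83.

[16] L. Q. Thuy and L. D. Muu, *A hybrid method for a system involving equilibrium problems, variational inequalities and nonexpansive semigroup*, Korean J. Math. **23** (2015), 457–478.

[17] D. Q. Tran, L. D. Muu and V. H. Nguyen, *Extragradient algorithms extended to equilibrium problems*, Optimization **57** (2008), 749–776.

[18] P. T. Vuong, J. J. Strodiot and V. H. Nguyen, *Extragradient methods and linesearch algorithms for solving Ky Fan inequalities and fixed point problems*, J. Optim. Theory Appl. **155** (2012), 605–627.
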